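\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks, linkcolor=blue, citecolor=red]{hyperref}
\usepackage{float}
\floatstyle{plain}
\newfloat{algorithm}{thp}{alg}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A range-relaxed method for dynamic linear ill-posed problems\\
and the price of causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
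\maketitle

\begin{abstract}
We study the reconstruction of a moving unknown that is observed through a fixed
bounded linear operator between Hilbert spaces, with known noise levels $\delta_k$.
Each frame must be reconstructed before the next one is measured. For every $\tau>1$
we give a range-relaxed Tikhonov type method whose residuals are at most $\tau\delta_k$
and whose total variation in time is at most
$C_\tau\sqrt{1+\log(\delta_{\max}/\delta_{\min})}$ times that of any path consistent with
the data. The constant is independent of the operator, the dimension and the number of
frames. For $\tau>\sqrt2$, a variant also has order optimal error in every frame when the
true path lies in a H\"older source set, of any order and unknown to the method.
Neither the square root of the logarithm nor the thresholds $1$ and $\sqrt2$ can be improved
in general. For compact operators of infinite rank, warm-started iterated Tikhonov
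regularization admits no such variation bound, however its multipliers are chosen.
We also show that chasing quadratic functions whose Hessians are multiples of one matrix
of condition number $\kappa$ has optimal dimension-free competitive ratio
$\Theta(\sqrt{\log\kappa/\log\log\kappa})$.
\end{abstract}

\section{Introduction} \label{sec:intro}

This article introduces a \emph{range-relaxed} regularization method for linear
ill-posed problems whose solution changes with time.
The starting point is the work of Boiger, Leit\~ao and Svaiter \cite{BLS}. They interpret
the nonstationary iterated Tikhonov (NIT) method as a sequence of orthogonal projections onto
level sets of the residual, and accept any Lagrange multiplier that places the new residual
in a given range. Each step is thus the shortest move that reaches the chosen level set.

For a single data set the level sets are nested, and the range serves to make the
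multiplier cheap to compute. For a stream of data the level sets move, and the iterates
themselves are the output: they form the reconstructed film. Any motion caused by noise
is then an artifact. This raises the question of whether a method that fits each frame
as it arrives can avoid moving much more than the true object does.

The main contribution of this article is an answer to this question, sharp in its
dependence on the noise levels. For a constant noise level, ignorance of future data costs
only a constant factor, however ill-posed the operator is. Some relaxation of the residual
constraint turns out to be necessary for this, and so is a change of the metric in which
the projections are taken.

The \emph{inverse problem} is the following. Let $A:X\to Y$ be a bounded linear operator
between real Hilbert spaces. In frame $k=1,\dots,N$ we receive $y_k\in Y$ and $\delta_k>0$.
A path $x=(x_1,\dots,x_N)$ in $X$ is \emph{admissible} if
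\begin{equation} \label{eq:adm}
 \norm{Ax_k-y_k}\ \le\ \delta_k , \qquad k=1,\dots,N .
\end{equation}
The unknown true path $x^\star$ is admissible. All paths start from a common initial guess,
which after a translation is $0$. The \emph{total variation} of a path is
\[
 \Var(x)\ :=\ \sum_{k=1}^N\norm{x_k-x_{k-1}}, \qquad x_0:=0 .
\]
A \emph{causal method} computes $u_k$ deterministically from $A$ and
$(y_l,\delta_l)_{l\le k}$, without knowing $N$. It has \emph{tolerance} $\tau\ge1$ and
\emph{ratio} $C$ on a class of data if, for all data in the class that have an admissible
path,
\begin{equation} \label{eq:goal}
 \norm{Au_k-y_k}\le\tau\delta_k\ \text{ for all }k, \qquad
 \Var(u)\le C\Var(x)\ \text{ for all admissible }x .
\end{equation}
The benchmark is therefore the residual method with a total variation penalty in time,
solved with all data available. In particular $\Var(u)\le C\Var(x^\star)$. We measure the
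spread of the noise levels by
\[
 m\ :=\ 1+\lfloor\log_2(\delta_{\max}/\delta_{\min})\rfloor ,
\]
where $\delta_{\max}$ and $\delta_{\min}$ are the extreme values of $\delta_1,\dots,\delta_N$.
For $\nu,\rho>0$ we write $\mathcal M_{\nu,\rho}:=\{(A^*A)^\nu w:\norm w\le\rho\}$.

\begin{theorem} \label{th:main}
\begin{enumerate}
\item[(a)] For every $\tau>1$ there is a causal method with tolerance $\tau$ and ratio
$C_\tau\sqrt m$, where $C_\tau$ depends only on $\tau$.
\item[(b)] If $\tau>\sqrt2$, the method can be chosen so that, in addition,
\begin{equation} \label{eq:rate}
 \norm{u_k-x_k^\star}\ \le\ C_{\tau,\nu}\,\rho^{\frac1{2\nu+1}}\,\delta_k^{\frac{2\nu}{2\nu+1}}
\end{equation}
for all $k,\nu,\rho$ such that $x_1^\star,\dots,x_k^\star\in\mathcal M_{\nu,\rho}$.
\end{enumerate}
The methods use no knowledge of $m$, $\nu$, $\rho$ or $\Var(x^\star)$.
\end{theorem}

The rate \eqref{eq:rate} is the optimal one for a single frame \cite[Sec.~3.2]{EHN}.
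Section~\ref{sec:lower} contains four complementary negative results.
The factor $\sqrt m$ is necessary for every compact operator whose singular values satisfy
$\inf_j\sigma_{j+1}/\sigma_j>0$. Tolerance $1$ excludes a finite ratio already for the identity
on an infinite-dimensional space. For every compact operator of infinite rank, part (b) fails
for $\tau<\sqrt2$. Finally, for the same operators, no rule for the multipliers gives the
NIT method, started in each frame from the previous output, a finite ratio.

\medskip\noindent
The closest earlier work is the following.

$\bullet$ \ The static NIT method is analyzed in \cite{BS,HG,BLS}. For dynamic problems,
temporal penalties using all the data appear in \cite{SL}, and Kalman filters in \cite{KS}.
Recent work gives a regularization theory and regret bounds for online methods
\cite{JNV1,JNV2}. We know of no earlier bound of the form \eqref{eq:goal} for ill-posed
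operators.

$\bullet$ \ Problem \eqref{eq:goal} is an instance of \emph{convex body chasing}
\cite{FL} in which the online player may use enlarged bodies. For general bodies in $\R^d$,
without enlargement, the ratio $O(d)$ of \cite{AGGT,Sel} is optimal \cite{Chr}.
With enlargement, a ratio logarithmic in $d$ is known for packing and covering constraints
and $\ell^1$ movement \cite{BBLS}. Our bodies are translated and dilated copies of one
ellipsoid, possibly degenerate, and our bound involves neither its dimension nor its
eccentricity.

$\bullet$ \ In \emph{convex function chasing}, projection onto level sets is known as
online balanced descent \cite{CGW}. For functions of condition number $\kappa$,
Argue, Gupta and Guruganesh \cite{AGG} prove the dimension-free upper bound $O(\sqrt\kappa)$
and the lower bound $\Omega(\kappa^{1/3})$. For quadratics with proportional Hessians,
Theorem~\ref{th:pen} gives the exact order $\sqrt{\log\kappa/\log\log\kappa}$.

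$\bullet$ \ Our basic step is a Kalman update \cite{Kal}, and adapting its process noise to
the observed residuals is an old idea \cite{Jaz}. Deterministic analyses of such recursions
bound prediction losses through the \emph{squared} increments of a comparison path \cite{MVC}.
The new ingredients here are a range-relaxed rule coupling the two parameters of the update,
a potential that controls \emph{unsquared} increments, and a covering estimate for the gains.

\medskip\noindent
The paper has the following structure. Section~\ref{sec:method} describes the method, and
Section~\ref{sec:analysis} proves Theorem~\ref{th:main}. The lower bounds are in
Section~\ref{sec:lower}. Section~\ref{sec:pen} treats the penalized problem, and
Section~\ref{sec:concl} lists what remains open.

\section{A range-relaxed method for moving data} \label{sec:method}

The method has two stages. The first (Subsection~\ref{ssec:filter}) produces a path $z$
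with small residuals and small variation. The second (Subsection~\ref{ssec:clip}) limits the
noise that $z$ may accumulate at small singular values. Throughout
Sections~\ref{sec:method} and~\ref{sec:analysis} we assume:
\begin{itemize}
\item[\bf(A1)] $A:X\to Y$ is linear, bounded and nonzero.
\item[\bf(A2)] The true path $x^\star$ satisfies \eqref{eq:adm}.
\end{itemize}

Let $B:=(A^*A)^{1/2}$. For $j\in\Z$, let $E_j$ and $E_j'$ be the spectral projections of $B$
and $(AA^*)^{1/2}$ for the interval $[0,2^j]$, so that $AE_j=E_j'A$. We call
$\Pi_j:=E_j-E_{j-1}$ the $j$-th \emph{band}, and put
\[
 n\ :=\ \#\{j\in\Z:\Pi_j\ne0\}\ \le\ \dim X .
\]
The value $n=\infty$ is allowed. Our variation bounds hold with $\min\{m,n\}$ in place of $m$.

\subsection{Range-relaxed projections in a variable metric} \label{ssec:filter}

An NIT step with data $y$ and multiplier $\lambda>0$ maps $\hat x$ to
\begin{equation} \label{eq:nit}
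 \argmin_{x\in X}\big\{\lambda\norm{Ax-y}^2+\norm{x-\hat x}^2\big\}.
\end{equation}
We replace the last norm by one that penalizes moves in those directions which recent
data have already determined. Put $z_0:=0$ and $P_0:=0$. Given $s_k>0$ and $\lambda_k>0$, define
\begin{equation} \label{eq:step}
\begin{aligned}
 Q_k&:=P_{k-1}+s_kI, \qquad P_k:=(Q_k^{-1}+\lambda_kA^*A)^{-1},\\
 z_k&:=\argmin_{z\in X}\big\{\lambda_k\norm{Az-y_k}^2+\ip{Q_k^{-1}(z-z_{k-1})}{z-z_{k-1}}\big\},
\end{aligned}
\end{equation}
and let $J_k$ be the minimal value in \eqref{eq:step}. Then $z_k$ is the projection of
$z_{k-1}$ onto a level set of the residual, in the metric of $Q_k^{-1}$. If $P_{k-1}$ is
replaced by $0$, one recovers \eqref{eq:nit} with multiplier $\lambda_ks_k$.

For $k\ge1$, both $P_k$ and $Q_k$ are positive, boundedly invertible functions of $B$.
With $r_k:=Az_{k-1}-y_k$ and $S_k:=\lambda_k^{-1}I+AQ_kA^*$, the normal equations and the
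Woodbury identity give
\begin{equation} \label{eq:kalman}
 z_k-z_{k-1}=-Q_kA^*S_k^{-1}r_k,\qquad J_k=\ip{S_k^{-1}r_k}{r_k},\qquad
 Q_k-P_k=Q_kA^*S_k^{-1}AQ_k .
\end{equation}
In particular, $J_k/\lambda_k=\ip{Az_{k-1}-y_k}{Az_k-y_k}$. Algorithm~\ref{alg:1} keeps this
product of consecutive residuals in a range.

\begin{algorithm}[H]
\begin{center}
\fbox{\parbox{13.8cm}{
$[1]$ fix $1<\tau_0<\tau_1$, and set $z_0:=0$, $P_0:=0$;
\smallskip

$[2]$ for each frame $k=1,2,\dots$
\smallskip

\quad $[2.1]$ if $\norm{Az_{k-1}-y_k}\le\tau_1\delta_k$, set $z_k:=z_{k-1}$, $P_k:=P_{k-1}$
(\emph{idle} frame);
\smallskip

\quad $[2.2]$ otherwise perform \eqref{eq:step} with $\lambda_k=s_k/\delta_k^2$ and any
$s_k>0$ for which
\[
 \tau_0^2\delta_k^2\ \le\ \ip{Az_{k-1}-y_k}{Az_k-y_k}\ \le\ \tau_1^2\delta_k^2 .
\]
}}
\end{center}\vskip-0.4cm
\caption{The range-relaxed filter.} \label{alg:1}
\end{algorithm}

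In every frame that is not idle we thus have
\begin{equation} \label{eq:range}
 \tau_0^2s_k\ \le\ J_k\ \le\ \tau_1^2s_k .
\end{equation}

\begin{proposition} \label{pr:well}
The feasible values of $s_k$ in step $[2.2]$ form an interval that contains
$[\bar s,(\tau_1/\tau_0)\bar s]$ for some $\bar s>0$. Moreover,
$\norm{Az_k-y_k}\le\tau_1\delta_k$ for all $k$.
\end{proposition}

\begin{proof}
As a function of $s=s_k$, the quantity $J_k/\lambda_k$ equals
\[
 G(s)=\big\langle\big(I+s\delta_k^{-2}A(P_{k-1}+sI)A^*\big)^{-1}r_k,\,r_k\big\rangle .
\]
It is continuous and nonincreasing on $[0,\infty)$, and $G(0)>\tau_1^2\delta_k^2$.
Inserting $x_k^\star$ in \eqref{eq:step} gives
$G(s)\le\delta_k^2(1+s^{-2}\norm{x_k^\star-z_{k-1}}^2)$. Hence $G(\bar s)=\tau_1^2\delta_k^2$
for some $\bar s>0$. For $\theta\ge1$, comparison of the operators being inverted gives
$G(\theta\bar s)\ge\theta^{-2}G(\bar s)$, which proves the first assertion. The second is
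trivial in idle frames, and otherwise follows from $\lambda_k\norm{Az_k-y_k}^2\le J_k$.
\end{proof}

\subsection{A regularizing version} \label{ssec:clip}

For $h\in X$ and $b\ge0$, let $\clip(h,b)$ be the projection of $h$ onto the closed ball of
radius $b$ centered at $0$. We say that band $j$ is \emph{visible} in frame $k$ if
\[
 \norm{E_j'y_k}\ >\ \tau_1\delta_k .
\]
This is the discrepancy principle for spectral cut-off. Discarding the invisible bands would
let the noise switch a band on and off indefinitely. Algorithm~\ref{alg:2} instead restricts
each band to the largest size it has had while visible.

\begin{algorithm}[H]
\begin{center}
\fbox{\parbox{13.8cm}{
$[1]$ set $b_{0,j}:=0$ for all $j\in\Z$;
\smallskip

$[2]$ for each frame $k=1,2,\dots$
\smallskip

\quad $[2.1]$ obtain $z_k$ from Algorithm~\ref{alg:1};
\smallskip

\quad $[2.2]$ set $b_{k,j}:=\max\{b_{k-1,j},\norm{\Pi_jz_k}\}$ if $j$ is visible, and
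$b_{k,j}:=b_{k-1,j}$ if not;
\smallskip

\quad $[2.3]$ output $u_k:=\sum_j\clip(\Pi_jz_k,b_{k,j})$.
}}
\end{center}\vskip-0.4cm
\caption{The range-relaxed filter with band clipping.} \label{alg:2}
\end{algorithm}

The sum in $[2.3]$ is finite. Indeed, $\Pi_j=0$ for large $j$. As $j\to-\infty$,
$\norm{E_j'y_l}$ tends to the distance from $y_l$ to the range of $A$, which is at most
$\delta_l$; so all sufficiently low bands have never been visible.

Algorithm~\ref{alg:2} requires the spectral decomposition of $A$. For deblurring with periodic
boundary conditions it is supplied by the FFT. In that basis $P_k$ is diagonal, and both an
evaluation of $G$ and the clipping take a number of operations linear in the number of pixels.

\section{Convergence analysis} \label{sec:analysis}

\subsection{Variation of the range-relaxed filter} \label{ssec:var}

Idle frames change neither $z$ nor $P$, and deleting frames does not increase the variation
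of a path or the number $m$. In this subsection we therefore delete the idle frames and
assume that \eqref{eq:step} is performed for $k=1,\dots,N$. Put
\[
 T:=\sum_{k}s_k,\qquad D_k:=\norm{Q_k-P_k} .
\]
We first bound $T$ by the variation of a comparison path, and then bound $\Var(z)$ by $T$.
The next proposition plays the role of the gain estimate in \cite[Prop.~3.3]{BLS}. Neither it
nor Lemma~\ref{lm:move} uses (A2) or any rule for $s_k$ and $\lambda_k$.

\begin{proposition} \label{pr:gain}
For arbitrary $s_k,\lambda_k>0$, every $c>0$ and every path $x$,
\begin{equation} \label{eq:gain}
 \sum_k\min\{J_k,\,c^2s_k\}\ \le\ 2c\Var(x)+\sum_k\lambda_k\norm{Ax_k-y_k}^2 .
\end{equation}
\end{proposition}

\begin{proof}
For $e\in X$ and a bounded self-adjoint $P\ge0$, define
\[
 V(e,P):=\inf_{\mu>0}\big\{\ip{(P+\mu I)^{-1}e}{e}+c^2\mu\big\} .
\]
Then $V\ge0$ and $V(0,0)=0$. Recall that, for positive invertible $S$,
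\begin{equation} \label{eq:dual}
 \ip{S^{-1}e}{e}=\sup_{g}\big\{2\ip ge-\ip{Sg}g\big\} .
\end{equation}
This implies $\ip{(S+\eta I)^{-1}(e+h)}{e+h}\le\ip{S^{-1}e}e+\norm h^2/\eta$ for $\eta>0$.
Taking $S=P+\mu I$ and $\eta=\norm h/c$, we obtain
\begin{equation} \label{eq:lip}
 V(e+h,P)\ \le\ V(e,P)+2c\norm h .
\end{equation}

Fix $k$ and write $e:=z_{k-1}-x_k$, $e^+:=z_k-x_k$ and $\xi:=y_k-Ax_k$. We claim that
\begin{equation} \label{eq:drop}
 V(e^+,P_k)\ \le\ V(e,P_{k-1})+\lambda_k\norm\xi^2-\min\{J_k,c^2s_k\} .
\end{equation}
Let $\mu>0$ and $\Phi:=\ip{(P_{k-1}+\mu I)^{-1}e}e+c^2\mu$.

\emph{Case 1: $\mu\le s_k$.} Then $\ip{Q_k^{-1}e}e\le\Phi$. Expand the quadratic functional in
\eqref{eq:step} around its minimizer and evaluate it at $x_k$. This gives
\[
 \lambda_k\norm\xi^2+\ip{Q_k^{-1}e}e\ =\ J_k+\ip{P_k^{-1}e^+}{e^+} .
\]
Since $V(e^+,P_k)\le\ip{P_k^{-1}e^+}{e^+}$, we get
$V(e^+,P_k)\le\Phi+\lambda_k\norm\xi^2-J_k$.

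\emph{Case 2: $\eta:=\mu-s_k>0$.} Let $M:=P_kQ_k^{-1}=I-\lambda_kP_kA^*A$. Because $P_k$ and
$Q_k$ commute, $M$ is self-adjoint and $0\le M\le I$. Furthermore,
\[
 e^+=Me+\lambda_kP_kA^*\xi,\qquad P_k=MQ_kM+\lambda_kP_kA^*AP_k .
\]
Using $\norm{Mg}\le\norm g$, we find for every $g\in X$ that
\begin{align*}
 2\ip g{e^+}-\ip{(P_k+\eta I)g}g
 \ &\le\ 2\ip{Mg}e-\ip{(Q_k+\eta I)Mg}{Mg}\\
 &\qquad+\lambda_k\big(2\ip{AP_kg}\xi-\norm{AP_kg}^2\big)\\
 &\le\ \ip{(Q_k+\eta I)^{-1}e}e+\lambda_k\norm\xi^2 .
\end{align*}
Here $Q_k+\eta I=P_{k-1}+\mu I$. Taking the supremum over $g$ and adding $c^2\eta$ gives
$V(e^+,P_k)\le\Phi+\lambda_k\norm\xi^2-c^2s_k$.

The infimum over $\mu$ now yields \eqref{eq:drop}. By \eqref{eq:lip},
$V(e,P_{k-1})\le V(z_{k-1}-x_{k-1},P_{k-1})+2c\norm{x_k-x_{k-1}}$.
Summation over $k$ proves \eqref{eq:gain}.
\end{proof}

To estimate the steps we use scalar functions of $\sigma\ge0$. Let $p_0:=0$ and
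\begin{equation} \label{eq:scalar}
 q_k:=p_{k-1}+s_k,\qquad p_k:=\frac{q_k}{1+\lambda_k\sigma^2q_k},\qquad
 d_k:=q_k-p_k=\lambda_k\sigma^2p_kq_k .
\end{equation}
Then $P_k=p_k(B)$, $Q_k=q_k(B)$ and $D_k=\norm{d_k(B)}$.

\begin{lemma} \label{lm:move}
For arbitrary $s_k,\lambda_k>0$ we have
$\norm{z_k-z_{k-1}}^2\le J_kD_k$ and $\sum_kD_k\le4nT$.
\end{lemma}

\begin{proof}
By \eqref{eq:kalman}, $\norm{Q_kA^*S_k^{-1/2}}^2=D_k$ and $\norm{S_k^{-1/2}r_k}^2=J_k$. This
gives the first inequality.

For each $\sigma$ we have $\sum_kd_k(\sigma)=T-p_N(\sigma)\le T$. By induction, $p_k$ and $q_k$
are nonincreasing in $\sigma$. Hence $d_k(\sigma)\le4d_k(2^{j-1})$ for
$\sigma\in(2^{j-1},2^j]$. Since $d_k(0)=0$, it follows that
$D_k\le4\sum_{j:\,\Pi_j\ne0}d_k(2^{j-1})$. Now sum over $k$.
\end{proof}

For ill-posed problems $n=\infty$, and the second estimate is void. The next lemma replaces it.
The idea is that $D_k/s_k$ can be large only after a period in which data as accurate as $y_k$
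were rarely used.

\begin{lemma} \label{lm:cover}
If $\lambda_k=s_k/\delta_k^2$ for all $k$, then $\sum_k\sqrt{s_kD_k}\le12\sqrt m\,T$.
\end{lemma}

\begin{proof}
Let $t_0:=0$, $t_k:=s_1+\dots+s_k$ and $\Delta_k:=(t_{k-1},t_k]$. For $\sigma>0$ and
$1\le j\le l$ we have
\begin{equation} \label{eq:window}
 p_l(\sigma)\ \le\ t_l-t_j+\frac1{\sigma^2(\lambda_j+\dots+\lambda_l)} .
\end{equation}
This is clear for $l=j$. It follows for $l>j$ by induction, because the map
$q\mapsto q/(1+\lambda\sigma^2q)$ is increasing and $1$-Lipschitz on $[0,\infty)$ and sends
$1/a$ to $1/(a+\lambda\sigma^2)$.

Divide the frames into at most $m$ classes according to the value of
$\lfloor\log_2(\delta_k/\delta_{\min})\rfloor$. Fix a class $\mathcal C$ and a number $L\ge2$,
and put $U:=\bigcup_{i\in\mathcal C}\Delta_i$. Call $k\in\mathcal C$ \emph{bad} if $D_k>Ls_k$.

For a bad $k$, choose $\sigma>0$ with $d_k(\sigma)>Ls_k$ and let $q:=q_k(\sigma)$.
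By \eqref{eq:scalar},
\[
 Ls_k<q\le t_k,\qquad \sigma^2q^2>L\delta_k^2 .
\]
Thus the window $W_k:=(t_k-q/2,\,t_k]$ lies in $(0,T]$ and strictly contains $\Delta_k$.
Let $j$ be defined by $t_{j-1}\le t_k-q/2<t_j$. Then $1\le j\le k-1$. Put
$\Lambda:=\lambda_j+\dots+\lambda_{k-1}$. From \eqref{eq:window} with $l=k-1$ we obtain
$q\le q/2+1/(\sigma^2\Lambda)$, and therefore
\[
 \Lambda\ \le\ \frac2{\sigma^2q}\ \le\ \frac{2q}{L\delta_k^2} .
\]
For $i\in\mathcal C$ we have $s_i=\lambda_i\delta_i^2\le4\lambda_i\delta_k^2$. With $|\cdot|$
denoting Lebesgue measure, this gives
\[
 |U\cap W_k|\ \le\ 4\delta_k^2\Lambda+s_k\ \le\ 9q/L\ =\ 18|W_k|/L .
\]

A minimal subfamily of the windows with the same union covers each point at most twice, so its
total length is at most $2T$. Each bad $\Delta_k$ lies in $U$ and in this union. Hence the sum
of $s_k$ over the bad $k\in\mathcal C$ is at most $36T/L$. Adding over the classes,
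\[
 \sum_{k:\,D_k>Ls_k}s_k\ \le\ \frac{36mT}L \qquad (L\ge2).
\]
The left-hand side is also at most $T$, for every $L>0$. Consequently
\[
 \sum_k\sqrt{s_kD_k}=\int_0^\infty\sum_{k:\,D_k>v^2s_k}s_k\;dv
 \ \le\ 6\sqrt m\,T+\int_{6\sqrt m}^\infty\frac{36mT}{v^2}\,dv=12\sqrt m\,T . \qedhere
\]
\end{proof}

\begin{theorem} \label{th:filter}
For every feasible choice of the $s_k$ and every admissible path $x$, the output of
Algorithm~\ref{alg:1} satisfies
\[
 \Var(z)\ \le\ \frac{24\,\tau_0\tau_1}{\tau_0^2-1}\,\sqrt{\min\{m,n\}}\ \Var(x) .
\]
\end{theorem}

\begin{proof}
Admissibility gives $\lambda_k\norm{Ax_k-y_k}^2\le s_k$. By \eqref{eq:range} and
\eqref{eq:gain} with $c=\tau_0$,
\[
 (\tau_0^2-1)\,T\ \le\ 2\tau_0\Var(x).
\]
By Lemma~\ref{lm:move} and \eqref{eq:range}, $\Var(z)\le\tau_1\sum_k\sqrt{s_kD_k}$.
The last sum is at most $12\sqrt m\,T$ by Lemma~\ref{lm:cover}. It is also at most
$2\sqrt n\,T$, by the Cauchy--Schwarz inequality and Lemma~\ref{lm:move}.
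\end{proof}

Together with Proposition~\ref{pr:well}, this proves Theorem~\ref{th:main}(a): take
$\tau_1=\tau$ and $\tau_0=(1+\tau_1)/2$.

\subsection{Regularization and convergence rates} \label{ssec:reg}

We return to the original numbering of the frames and consider Algorithm~\ref{alg:2}.
For an admissible path $x$ put
\[
 \varphi_j:=\max_{l\le N}\norm{AE_jx_l},\qquad a_j:=2^{-j}\varphi_j,\qquad
 K:=\frac{4\tau_1}{\tau_1-1} ,
\]
and write $E_ix$ for the path $(E_ix_l)_l$.

\begin{lemma} \label{lm:bands}
If band $j$ is visible in frame $l$, then $\varphi_j>(\tau_1-1)\delta_l$. Moreover, for all
$k,j,i$,
\begin{equation} \label{eq:bands}
 b_{k,j}\le Ka_j,\qquad \Big(\sum_{j\le i}a_j^2\Big)^{1/2}\le2\Var(E_ix)\le 2\Var(x) .
\end{equation}
\end{lemma}

\begin{proof}
If $j$ is visible in frame $l$, then
$\norm{AE_jx_l}\ge\norm{E_j'y_l}-\delta_l>(\tau_1-1)\delta_l$. Since
$\norm{A(z_l-x_l)}\le(\tau_1+1)\delta_l$, it follows that
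\[
 \norm{\Pi_jz_l}\le2^{1-j}\norm{A\Pi_jz_l}
 \le2^{1-j}\big(\varphi_j+(\tau_1+1)\delta_l\big)\le Ka_j .
\]
This proves the bound on $b_{k,j}$. For $\sigma>0$ we have
$\sum_{j:\,2^j\ge\sigma}4^{-j}\sigma^2\le4/3$. By the spectral theorem,
\[
 \sum_{j\le i}4^{-j}\norm{AE_jh}^2\ \le\ \tfrac43\norm{E_ih}^2\qquad(h\in X).
\]
Since $a_j\le\sum_l2^{-j}\norm{AE_j(x_l-x_{l-1})}$, Minkowski's inequality completes the proof.
\end{proof}

\begin{theorem} \label{th:reg}
The output of Algorithm~\ref{alg:2} has the following properties.
\begin{enumerate}
\item[(a)] $\norm{Au_k-y_k}\le\sqrt2\,\tau_1\delta_k$ for all $k$.
\item[(b)] $\Var(u)\le\Var(z)+8K\sqrt{\min\{m,n\}}\,\Var(x)$ for every admissible $x$.
\item[(c)] For a fixed true path in $\Ker(A)^\perp$, $\norm{u_k-x_k^\star}\to0$ as
$\delta_k\to0$, uniformly over the data and the other noise levels.
\item[(d)] If $x_1^\star,\dots,x_k^\star\in\mathcal M_{\nu,\rho}$, then \eqref{eq:rate} holds with a
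constant depending only on $\tau_1$ and $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Split $Y$ orthogonally into $\Ker(A^*)$ and the ranges of $E_j'-E_{j-1}'$. On each piece,
the component of $Au_k-y_k$ equals that of
\[
 \theta\,(Az_k-y_k)-(1-\theta)\,y_k
\]
for some $\theta\in[0,1]$ depending on the piece. We can take $\theta=1$ on $\Ker(A^*)$ and on
the visible bands. Every band below an invisible one is invisible, so the part of $y_k$ in all
invisible bands together has norm at most $\tau_1\delta_k$. By convexity of the squared norm,
$\norm{Au_k-y_k}^2\le\norm{Az_k-y_k}^2+\tau_1^2\delta_k^2\le2\tau_1^2\delta_k^2$.

(b) The maps $\clip(\cdot,b)$ are nonexpansive and the bands are orthogonal. Hence
\[
 \norm{u_k-u_{k-1}}\ \le\ \norm{z_k-z_{k-1}}+\sum_j\gamma_{k,j},
\]
where
\[
 \gamma_{k,j}:=\min\{\norm{\Pi_jz_{k-1}},b_{k,j}\}-\min\{\norm{\Pi_jz_{k-1}},b_{k-1,j}\} .
\]
If $k=1$, or if $j$ is visible in frame $k-1$, then $\gamma_{k,j}=0$. Otherwise
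\[
 \norm{\Pi_jz_{k-1}}\le2^{1-j}\big(\norm{Az_{k-1}-y_{k-1}}+\norm{E_j'y_{k-1}}\big)
 \le 4\tau_12^{-j}\delta_{\max}=:\beta_j .
\]
For $b'\ge b$, the function $r\mapsto\min\{r,b'\}-\min\{r,b\}$ is nondecreasing. So in all cases
$\gamma_{k,j}\le\min\{\beta_j,b_{k,j}\}-\min\{\beta_j,b_{k-1,j}\}$. Telescoping and using
\eqref{eq:bands}, we get
\[
 \sum_k\gamma_{k,j}\le\min\{\beta_j,b_{N,j}\}\le K2^{-j}\psi_j,\qquad
 \psi_j:=\min\{\varphi_j,(\tau_1-1)\delta_{\max}\}.
\]

Only the finitely many $j$ with $b_{N,j}>0$ contribute. For these, $\Pi_j\neq0$, and
Lemma~\ref{lm:bands} gives $\psi_j/(\tau_1-1)\in[\delta_{\min},\delta_{\max}]$. They can
therefore be divided into at most $\min\{m,n\}$ nonempty groups, in each of which $\psi_j$
varies by a factor of at most $2$. If $i$ is the least index of a group, the sum of
$2^{-j}\psi_j$ over that group is at most $4\cdot2^{-i}\psi_i\le4a_i$. By the Cauchy--Schwarz
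inequality and \eqref{eq:bands}, these bounds add up to at most
$8\sqrt{\min\{m,n\}}\,\Var(x)$.

(c), (d) By causality we may take $N=k$. Apply Lemma~\ref{lm:bands} with $x=x^\star$. From (a)
and $\norm{(I-E_i)h}\le2^{-i}\norm{Ah}$ we obtain, for every $i\in\Z$,
\begin{equation} \label{eq:err}
 \norm{u_k-x_k^\star}\ \le\ K\Big(\sum_{j\le i}a_j^2\Big)^{1/2}+\norm{E_ix_k^\star}
 +(\sqrt2\,\tau_1+1)\,2^{-i}\delta_k .
\end{equation}
The first two terms add up to at most $(2K+1)\Var(E_ix^\star)$. For a path in $\Ker(A)^\perp$
this tends to $0$ as $i\to-\infty$, which proves (c).

Under the assumption of (d), $a_j\le\rho\,2^{2\nu j}$ and
$\norm{E_ix_k^\star}\le\rho\,2^{2\nu i}$. The first two terms in \eqref{eq:err} then add up to at
most $\big(K(1-16^{-\nu})^{-1/2}+1\big)\rho\,2^{2\nu i}$. It remains to choose $i$ with
$2^{i-1}<(\delta_k/\rho)^{1/(2\nu+1)}\le2^i$.
\end{proof}

Theorem~\ref{th:main}(b) follows from Theorems~\ref{th:filter} and~\ref{th:reg}, with
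$\tau_1=\tau/\sqrt2$ and $\tau_0=(1+\tau_1)/2$.

\section{Lower bounds} \label{sec:lower}

For a compact operator $A$ of infinite rank we denote by $(\sigma_j,v_j,f_j)$ a singular system,
with $Av_j=\sigma_jf_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$.

\subsection{Arbitrary causal methods}

The first result adapts the hypercube construction of Friedman and Linial \cite{FL}. In both
parts the comparison path is constant after its first step.

\begin{theorem} \label{th:low}
\begin{enumerate}
\item[(a)] Let $A$ be compact of infinite rank, with $\sigma_{j+1}\ge\theta\sigma_j$ for some
$\theta>0$ and all $j$. Let $\tau\ge1$ and let $m\ge1$ be an integer. On data with
$\delta_{\max}/\delta_{\min}<2^m$, every causal method with tolerance $\tau$ has ratio at least
$\frac12\sqrt{m/\log_2(4\tau/\theta)}$.
\item[(b)] Let $A$ be the identity on an infinite-dimensional space. On data with
$\delta_k\equiv1$, every causal method with tolerance $\tau\in(1,2]$ has ratio at least
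$1/(8\sqrt{\tau-1})$. No method with tolerance $1$ has a finite ratio.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $N:=\lceil m/\log_2(4\tau/\theta)\rceil$. By the assumption on the singular values, we can
select and relabel $N$ singular triples so that
$\theta/(4\tau)\le\sigma_{k+1}/\sigma_k\le1/(4\tau)$. Put
\[
 \delta_k:=\frac{\sigma_k}{2\tau},\qquad y_k:=\sum_{j\le k}\varepsilon_j\sigma_jf_j ,
\]
where $\varepsilon_k\in\{\pm1\}$ is chosen recursively so that
$\varepsilon_k\ip{u_{k-1}}{v_k}\le0$. Then
$\delta_{\max}/\delta_{\min}\le(4\tau/\theta)^{N-1}<2^m$.
The path $x_k\equiv\sum_{j\le N}\varepsilon_jv_j$ is admissible, because
$\sum_{k<j\le N}\sigma_j\le\sigma_k/(3\tau)$, and its variation is $\sqrt N$. On the other hand,
$\norm{Au_k-y_k}\le\sigma_k/2$ forces $\varepsilon_k\ip{u_k}{v_k}\ge1/2$. Hence
$\Var(u)\ge N/2$.

(b) Let $\eta:=\tau-1$ and $N:=1+\lfloor1/(16\eta)\rfloor$. Take orthonormal $v_1,\dots,v_N$
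and $y_k:=(1+3\eta)\varepsilon_kv_k$, with the signs chosen as in (a). The path
$x_k\equiv4\eta\sum_j\varepsilon_jv_j$ satisfies
\[
 \norm{x_k-y_k}^2=(1-\eta)^2+16\eta^2(N-1)\le1,\qquad \Var(x)=4\eta\sqrt N .
\]
The tolerance forces $\varepsilon_k\ip{u_k}{v_k}\ge2\eta$, so $\Var(u)\ge2\eta N$. The ratio is
at least $\sqrt N/2\ge1/(8\sqrt\eta)$. A method with tolerance $1$ has tolerance $1+\eta$ for
every $\eta>0$, which gives the last assertion.
\end{proof}

Below tolerance $\sqrt2$, small variation and small error are incompatible.

\begin{theorem} \label{th:sqrt2}
Let $A$ be compact of infinite rank, let $\nu,\rho>0$ and $0<\delta\le\rho\,\sigma_1^{2\nu+1}$.
Suppose that a causal method has tolerance $\tau\in[1,\sqrt2)$ and a finite ratio on data with
$\delta_k\equiv\delta$. Then $\norm{u_k-x_k^\star}$ is unbounded over all such data, all frames,
and all admissible true paths in $\mathcal M_{\nu,\rho}$.
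\end{theorem}

\begin{proof}
Fix $j\ge2$ and let $y_k:=\delta\big((-1)^kf_1+f_j\big)$ for all $k\ge1$. The path
$x_k\equiv\delta v_j/\sigma_j$ is admissible and has variation $\delta/\sigma_j$ for every $N$.
Thus $\sum_{k\ge1}\norm{u_k-u_{k-1}}<\infty$, and $u_k$ converges to some $u_\infty$.
Passing to the limit along even and odd $k$ gives
$\norm{Au_\infty-\delta f_j\pm\delta f_1}\le\tau\delta$. By the parallelogram law,
$\norm{Au_\infty-\delta f_j}^2\le(\tau^2-1)\delta^2$, and hence
\[
 \ip{u_\infty}{v_j}\ \ge\ \big(1-\sqrt{\tau^2-1}\big)\,\delta/\sigma_j .
\]
The path $x_k^\star:=(-1)^k\delta v_1/\sigma_1$ is admissible for the same data. It lies in
$\mathcal M_{\nu,\rho}$ and is orthogonal to $v_j$. So the right-hand side above is a lower
bound for $\liminf_k\norm{u_k-x_k^\star}$, and it tends to infinity with $j$.
\end{proof}

\subsection{Iterated Tikhonov methods}

There are two obvious ways to apply a static method to moving data with $\delta_k\equiv\delta$.
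The first is to treat the frames separately, $u_k=\mathcal R(y_k)$. For $A\ne0$ this cannot
give both a finite tolerance and a finite ratio. Indeed, alternating between two data in the
range of $A$ at distance at most $\delta$ shows that $\mathcal R$ would have to be constant on
that range.

The second is a \emph{warm-started NIT method}: a causal method that obtains $u_k$ from
$u_{k-1}$ by finitely many steps \eqref{eq:nit}, possibly none, with data $y_k$. The multipliers
and the number of steps may depend in any way on the data received so far. This class includes
the warm-started versions of the methods in \cite{HG,BLS}.

\begin{theorem} \label{th:nit}
Let $A$ be compact of infinite rank, $\delta>0$ and $\tau\ge1$. On data with
$\delta_k\equiv\delta$, no warm-started NIT method with tolerance $\tau$ has a finite ratio.
\end{theorem}

\begin{proof}
Fix an integer $M\ge1$ and put $R:=1+8(\tau+3)\sqrt M$. Select and relabel $M$ singular triples
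so that $\sigma_{j+1}\le\sigma_j/R$. Let $v:=v_1+\dots+v_M$, $h:=\delta/\norm{Av}$ and
\[
 x_k:=khv,\qquad y_k:=Ax_k+\frac\delta{\sqrt M}\sum_{j\le M}\varepsilon_{k,j}f_j .
\]
The path $x$ is admissible, and $\Var(x)=Nh\sqrt M$. Choose the signs $\varepsilon_{k,j}$ so that
$r:=Au_{k-1}-y_k$ satisfies $|\ip r{f_j}|\ge\delta/\sqrt M$ for all $j\le M$.
By the triangle inequality, $\norm r\le(\tau+3)\delta$.

Suppose that at least one step is taken in frame $k$, with multipliers $\lambda_i$ of sum
$\Lambda$. The increment $w:=u_k-u_{k-1}$ satisfies
\[
 |\ip w{v_j}|=g_j\,|\ip r{f_j}|,\qquad
 g_j:=\frac1{\sigma_j}\Big(1-\prod_i\frac1{1+\lambda_i\sigma_j^2}\Big).
\]
Since $1+\Lambda\sigma^2\le\prod_i(1+\lambda_i\sigma^2)\le e^{\Lambda\sigma^2}$, we have
\[
 \tfrac12\gamma_j\le g_j\le\gamma_j,\qquad \gamma_j:=\min\{\Lambda\sigma_j,1/\sigma_j\}.
\]
With $\gamma:=\max_j\gamma_j$, it follows that $\norm w\ge\gamma\delta/(2\sqrt M)$.

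Along the indices with $\sigma_j\ge\Lambda^{-1/2}$, the numbers $\gamma_j$ increase by factors of
at least $R$. Along the remaining indices they decrease by factors of at least $R$. After at most
two indices are removed, their sum is therefore at most $2\gamma/(R-1)$. Thus
\[
 \sum_{j\le M}|\ip w{v_j}|\ \le\ \sqrt2\,\norm w+\frac{2\gamma(\tau+3)\delta}{R-1}
 \ \le\ \big(\sqrt2+\tfrac12\big)\norm w\ \le\ 2\norm w .
\]
Summing over the frames gives $\ip{u_N}v\le2\Var(u)$. The tolerance implies
$\ip{u_N}{v_j}\ge Nh-(\tau+1)\delta/\sigma_j$ for each $j\le M$. Letting $N\to\infty$, we see that
the ratio is at least $\sqrt M/2$. Since $M$ is arbitrary, the theorem follows.
\end{proof}

The true path in this proof advances on $M$ spectral scales at once, while the noise confines
each Tikhonov increment essentially to two of them.

\section{The penalized problem} \label{sec:pen}

The same recursion applies when no noise levels are given and the misfit is penalized. Let
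$A\in\R^{d\times d}$ be invertible. In frame $k$ we receive $y_k\in\R^d$ and an arbitrary weight
$\omega_k>0$. The cost of a path is
\[
 \operatorname{cost}(x):=\Var(x)+H(x),\qquad H(x):=\sum_k\omega_k\norm{Ax_k-y_k}^2 .
\]
This is convex function chasing, with no relaxation in favor of the causal method. Let
$C^*(\kappa)$ be the infimum of the numbers $C$ with the following property: for every $d$ and
every $A$ with $\operatorname{cond}(A^*A)\le\kappa$, some causal method satisfies
$\operatorname{cost}(u)\le C\operatorname{cost}(x)$ for all data, weights and paths $x$.

\begin{theorem} \label{th:pen}
As $\kappa\to\infty$, \ $C^*(\kappa)=\Theta\big(\sqrt{\log\kappa/\log\log\kappa}\,\big)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Frames with $Az_{k-1}=y_k$ are left idle. They cost nothing and can be
deleted. In the other frames perform \eqref{eq:step} with $\lambda_k:=\omega_k/\sqrt n$ and with
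$s_k>0$ such that $J_k=s_k$. Such an $s_k$ exists, since by \eqref{eq:kalman} $J_k$ is a positive,
continuous and nonincreasing function of $s_k\in[0,\infty)$.

Proposition~\ref{pr:gain} with $c=1$ gives $T\le2\Var(x)+H(x)/\sqrt n$. We also have
$H(z)\le\sqrt n\sum_kJ_k=\sqrt n\,T$, and $\Var(z)\le2\sqrt n\,T$ by Lemma~\ref{lm:move}. Hence
\begin{equation} \label{eq:pen}
 \operatorname{cost}(z)\ \le\ 6\sqrt n\,\Var(x)+3H(x) .
\end{equation}

Now let $R>1$, and obtain $\widetilde B$ from $B$ by rounding each eigenvalue up to an integer
power of $R$. With $\widetilde y_k:=\widetilde BA^{-1}y_k$ we have
\[
 \norm{Ax-y_k}\ \le\ \norm{\widetilde Bx-\widetilde y_k}\ \le\ R\,\norm{Ax-y_k}
 \qquad(x\in\R^d).
\]
The matrix $\widetilde B$ has at most $\widetilde n:=2+\log\kappa/(2\log R)$ distinct eigenvalues,
and so at most that many nonzero bands. Run the method above on $\widetilde B$ and
$\widetilde y_k$. By \eqref{eq:pen}, its cost for the original problem is at most
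$6\sqrt{\widetilde n}\,\Var(x)+3R^2H(x)$. The choice $R=(\log\kappa)^{1/5}$ gives the upper bound.

\emph{Lower bound.} Let $N=d\ge2$ and $A=\operatorname{diag}(\sigma_j)$ with $\sigma_j=d^{-j}$, and
let $v_j$ be the coordinate vectors. Put $\omega_k:=\sigma_k^{-2}$ and
$y_k:=\sum_{j\le k}\varepsilon_j\sigma_jv_j$, with signs such that
$\varepsilon_k\ip{u_{k-1}}{v_k}\le0$. If $a:=\varepsilon_k\ip{u_k}{v_k}$, the method pays at least
$\max\{a,0\}+(1-a)^2\ge3/4$ in frame $k$. The path $x_k\equiv\sum_j\varepsilon_jv_j$ costs at most
$\sqrt d+d\sum_{i\ge1}d^{-2i}\le2\sqrt d$. Thus $C^*(\kappa)\ge\frac38\sqrt d$ whenever
$d^{2(d-1)}\le\kappa$. The largest such $d$ is of order $\log\kappa/\log\log\kappa$.
\end{proof}

\section{Conclusions} \label{sec:concl}

For a fixed linear operator and a tolerance $\tau>1$, the worst-case price of causality in total
variation is of order $\sqrt{1+\log(\delta_{\max}/\delta_{\min})}$. It is attained by
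range-relaxed projections in a variable metric, whereas warm-started iterated Tikhonov methods
have an unbounded price for compact operators of infinite rank. For $\tau>\sqrt2$ the same
variation bound is compatible with order optimal errors on all H\"older source sets. For
$\tau<\sqrt2$ and such operators it is not.

Three questions remain open. For a constant noise level and $\tau\downarrow1$, our upper bound is
of order $(\tau-1)^{-1}$ and our lower bound is of order $(\tau-1)^{-1/2}$. The endpoint
$\tau=\sqrt2$ in Theorem~\ref{th:main}(b) is undecided. Finally, Proposition~\ref{pr:gain} uses
that $P_k$ and $Q_k$ commute, so the analysis does not cover general time-dependent or nonlinear
operators. The results are theoretical, and we have not tested the algorithms numerically.

\begin{thebibliography}{99}\small

\bibitem{AGG} C.~J. Argue, A.~Gupta and G.~Guruganesh, \emph{Dimension-free bounds for chasing
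convex functions}, Proc. COLT 2020; arXiv:2005.14058.

\bibitem{AGGT} C.~J. Argue, A.~Gupta, G.~Guruganesh and Z.~Tang, \emph{Chasing convex bodies with
linear competitive ratio}, Proc. SODA 2020; arXiv:1905.11877.

\bibitem{BBLS} S.~Bhattacharya, N.~Buchbinder, R.~Levin and T.~Saranurak, \emph{Chasing positive
bodies}, Proc. FOCS 2023.

\bibitem{BLS} R.~Boiger, A.~Leit\~ao and B.~F. Svaiter, \emph{Range-relaxed criteria for choosing
the Lagrange multipliers in nonstationary iterated Tikhonov method}, IMA J. Numer. Anal.
\textbf{40} (2020), 606--627; arXiv:2011.05372.

\bibitem{BS} M.~Brill and E.~Schock, \emph{Iterative solution of ill-posed problems: a survey},
in Model Optimization in Exploration Geophysics, Vieweg, 1987.

\bibitem{CGW} N.~Chen, G.~Goel and A.~Wierman, \emph{Smoothed online convex optimization in high
dimensions via online balanced descent}, Proc. COLT 2018.

\bibitem{Chr} N.~Christianson, \emph{A linear lower bound for convex body chasing in every norm},
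arXiv:2610.32670, 2026.

\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer, \emph{Regularization of Inverse Problems},
Kluwer, 1996.

\bibitem{FL} J.~Friedman and N.~Linial, \emph{On convex body chasing}, Discrete Comput. Geom.
\textbf{9} (1993), 293--321.

\bibitem{HG} M.~Hanke and C.~W. Groetsch, \emph{Nonstationary iterated Tikhonov regularization},
J. Optim. Theory Appl. \textbf{98} (1998), 37--53.

\bibitem{JNV1} J.~Jauhiainen, Y.~Nabou and T.~Valkonen, \emph{Dynamic inverse problems: Online
regularisation theory}, arXiv:2605.26022, 2026.

\bibitem{JNV2} J.~Jauhiainen, Y.~Nabou and T.~Valkonen, \emph{Dynamic inverse problems:
Single-loop online algorithms}, arXiv:2606.10951, 2026.

\bibitem{Jaz} A.~H. Jazwinski, \emph{Adaptive filtering}, Automatica \textbf{5} (1969), 475--485.

\bibitem{KS} J.~Kaipio and E.~Somersalo, \emph{Statistical and Computational Inverse Problems},
Springer, 2005.

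\bibitem{Kal} R.~E. Kalman, \emph{A new approach to linear filtering and prediction problems},
J. Basic Eng. \textbf{82} (1960), 35--45.

\bibitem{MVC} E.~Moroshko, N.~Vaits and K.~Crammer, \emph{Second-order non-stationary online
learning for regression}, J. Mach. Learn. Res. \textbf{16} (2015), 1481--1517.

\bibitem{SL} U.~Schmitt and A.~K. Louis, \emph{Efficient algorithms for the regularization of
dynamic inverse problems: I. Theory}, Inverse Problems \textbf{18} (2002), 645--658.

\bibitem{Sel} M.~Sellke, \emph{Chasing convex bodies optimally}, Proc. SODA 2020.

\end{thebibliography}

\end{document}
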